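\documentclass[]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NS}{\operatorname{NS}}

\begin{document}
\title{Chaos expansions of minimum cuts with Gaussian terminal weights, with an application to disorder chaos in ferromagnets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum $s$--$t$ cut of a network with $n$ inner vertices, when the net terminal weight of each vertex is perturbed by an independent standard Gaussian. We ask how large a chaos expansion must be to approximate the optimal cut in mean square, averaged over the vertices. If the graph on the inner vertices has bounded pathwidth, the Hermite expansion converges at a rate independent of $n$ and of the capacities. No other minor-closed class of graphs has this property. For bounded treewidth, degree $O(\log n)$, and hence $\exp(O(\log^2 n))$ basis functions, give any fixed accuracy. Both exponents are optimal already at treewidth two. There, for every $\delta>0$, Hermite degree $(\log n)^{1-\delta}$ does asymptotically no better in the worst case than guessing $1/2$, and neither does any fixed basis of size $\exp((\log n)^{2-\delta})$. We also construct forests with non-uniform ferromagnetic couplings on which the random field Ising model has complete disorder chaos: resampling a vanishing fraction of the fields flips, in expectation, asymptotically half of the ground state spins.
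\end{abstract}

\section{Introduction}
Minimum cuts are used to make discrete decisions in image segmentation, network design and project selection, and the weights that define them are seldom known exactly. If the weights depend on a random parameter $\theta$, so does the optimal cut, which we encode as a vector $x^*(\theta)\in\{0,1\}^n$.

McMeel and Parpas \cite{MP22} proposed to find this function in a single computation. They expand it in a basis of square integrable functions of $\theta$ and run a subgradient method on the first $m$ coefficients. However well the coefficients are optimised, the distance to $x^*$ is at least the remainder of the expansion. The value of the approach therefore depends on how large $m$ has to be. For cuts they treat a one-dimensional $\theta$, and they point to the growth of $m$ as the obstacle in higher dimensions.

We study this question when every vertex carries its own uncertain parameter.

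\begin{example}\label{ex:network}
A \emph{network} consists of a set $V$ of $n$ vertices, capacities $c_{uv}\ge0$, and a vector $b\in\R^V$. Let $\theta\in\R^V$ be a standard Gaussian vector. Add a source and a sink. Join the source to $v$ with weight $(b_v+\theta_v)_+$, and join $v$ to the sink with weight $(b_v+\theta_v)_-$. The vertices on the source side of the minimum cut form the set $S\subseteq V$ that minimises
\begin{equation}\label{eq:cut}
\sum_{u\in S,\ v\in V\setminus S}c_{uv}-\sum_{v\in S}(b_v+\theta_v).
\end{equation}
The \emph{graph} of the network has vertex set $V$, with $u$ and $v$ adjacent when $c_{uv}+c_{vu}>0$.

If $c$ is symmetric and $b=0$, then $2x^*(\theta)-1$ is the ground state of the ferromagnetic random field Ising model with couplings $c$ and fields $\theta$.
\end{example}

A simple argument shows that polynomials of degree $O(\sqrt n)$ always give a fixed accuracy, but there are $\exp(\Theta(\sqrt n\log n))$ such basis functions. One could hope for a degree independent of $n$. This holds when all capacities vanish and when all are infinite, since each $x_v^*$ is then the indicator of a half-space. The problem also has no frustration, which is the usual source of sensitivity in disordered systems. We will see that the hope fails, and we find how badly it fails on graphs of bounded treewidth.

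\subsection{Our Contributions}
All results concern independent standard Gaussian perturbations as in Example \ref{ex:network}. Errors are mean squared errors averaged over the vertices, so the constant guess $1/2$ has error $1/4$.
\begin{itemize}
\item For bounded pathwidth, the Hermite expansion of degree $K$ has error $O(K^{-1/2})$. For bounded treewidth it has error $O(\sqrt{\log n/K})$. The constants depend only on the width, and the bounds extend to sums of submodular functions on cliques (Theorem \ref{thm:upper}).
\item The exponents that this gives are optimal. For each $\delta>0$ there are networks of treewidth at most two on which degree $(\log n)^{1-\delta}$ has error $1/4-o(1)$. The error remains at least $1/4-o(1)$ for any $\exp((\log n)^{2-\delta})$ Hermite polynomials, even if they are selected with knowledge of the network. It also does so for an arbitrary basis of that size fixed before the network is chosen (Theorem \ref{thm:lower}).
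\item There are weighted forests of maximum degree at most three on which the random field Ising ground state decorrelates completely when each field is resampled with probability $t\gg1/\log\log n$ (Theorem \ref{thm:forest}).
\item On a minor-closed class of graphs, the Hermite expansion converges uniformly over all networks if and only if the class excludes a forest (Corollary \ref{cor:minor}).
\end{itemize}
The lower bounds concern the distance to $x^*$, and not the objective value. They use non-uniform capacities.

\subsection{Previous Work}
Chaos expansions with a growing basis were studied for stochastic approximation in \cite{CFGS}, for strongly convex minimisation in \cite{MP21}, and for nonsmooth minimisation in \cite{MP22}. These analyses depend on the remainder of the expansion, which is usually estimated from smoothness of $x^*$ in a fixed dimension. In our setting $x^*$ is discontinuous and the dimension grows with the graph.

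Turning to the Ising model, Alava and Rieger \cite{AR} used exact ground state computations and scaling arguments on lattices. They found that a small perturbation of the fields leaves most spins unchanged. Krzakala, Ricci-Tersenghi and Zdeborov\'a \cite{KRZ} bounded the spin glass susceptibility by the ferromagnetic one on every graph. Chatterjee \cite{C15} ruled out replica symmetry breaking on lattices for almost all parameters. These two results concern thermal fluctuations at fixed disorder, so ours do not conflict with them.

Complete chaos of the ground state is known for the Edwards--Anderson spin glass \cite{C23}, whose couplings have random signs. Li and Wang \cite{LW} recently gave numerical evidence that a global switching event in the driven random field model is noise sensitive. We know of no earlier ferromagnet with independent, identically distributed Gaussian fields whose ground state is proved to decorrelate completely. Stability results for the values of submodular functions \cite{CKKL}, and for approximate cut algorithms \cite{VY}, do not address the exact minimiser.

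Several of our ideas have earlier sources. We pass from Gaussian surface area to Hermite remainders as in Klivans, O'Donnell and Servedio \cite{KOS}. Bounding a response by a covariance and applying Cauchy--Schwarz is the idea behind the Schwartz--Soffer inequality \cite{SS} and the influence bound of \cite{OS}. Our forests make the Imry--Ma comparison \cite{IM} marginal at every scale. Our networks of treewidth two compute the tribes function of Ben-Or and Linial \cite{BL}, a standard noise sensitive function \cite{BKS}. They also use the decorrelation produced by iterated, centred rectifiers, which is known from wide neural networks \cite{YPRSS}.

\section{Preliminaries}
In this section we define the problem and relate its remainder to the way the minimiser jumps. We write $\theta(S)=\sum_{v\in S}\theta_v$, and $\theta_A$ for the restriction of $\theta$ to $A$. The letter $C$ denotes absolute constants.

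\begin{definition}[UQ problem on a graph]
Let $G$ be a graph on $V$, with $|V|=n$. A \emph{submodular function on $G$} is a sum $f(S)=\sum_i f_i(S\cap Q_i)$, where each $Q_i$ is a clique of $G$ and each $f_i$ is real-valued and submodular. Let $\theta$ have the standard Gaussian law $\gamma$ on $\R^V$. We denote by $x^*(\theta)$ the indicator vector of the minimiser of $f(S)-\theta(S)$, which is almost surely unique.
\end{definition}

Example \ref{ex:network} has this form. When $G$ is complete, every submodular function is allowed.

Let $H_\alpha$, $\alpha\in\mathbb N^V$, be the orthonormal Hermite basis of $L^2_\gamma$. Write $|\alpha|$ for the total degree and $\|\alpha\|_0$ for the number of nonzero entries of $\alpha$. Expand
\[
x_v^*-\tfrac12=\sum_\alpha u_{v,\alpha}H_\alpha,\qquad\text{so that}\qquad\sum_\alpha u_{v,\alpha}^2=\tfrac14 .
\]

\begin{definition}
The \emph{level $K$ remainder} $R_K$, and its part $W_K$ that involves more than $K$ variables, are
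\[
R_K=\frac1n\sum_v\sum_{|\alpha|>K}u_{v,\alpha}^2,\qquad
W_K=\frac1n\sum_v\sum_{\|\alpha\|_0>K}u_{v,\alpha}^2 .
\]
Let $\theta'$ be obtained by resampling each coordinate of $\theta$ independently with probability $t\in(0,1]$. The \emph{noise sensitivity} is
\[
\NS(t)=\frac1n\sum_v\Pp\big(x_v^*(\theta)\ne x_v^*(\theta')\big).
\]
\end{definition}

Clearly $W_K\le R_K\le1/4$. For any $F=\sum_\alpha a_\alpha H_\alpha$ in $L^2_\gamma$ we have
\begin{equation}\label{eq:resample}
\E F(\theta)F(\theta')=\sum_\alpha(1-t)^{\|\alpha\|_0}a_\alpha^2 .
\end{equation}
Take $F=x_v^*-1/2$ and average over $v$. The left side becomes $1/4-\NS(t)/2$. Since $(1-t)^{1/t}\ge1/4$ for $t\le1/2$, we obtain
\begin{align}
\tfrac14-W_K&\le1-2\NS(t)\qquad\text{if }t\le\tfrac12\text{ and }K\le1/t,\label{eq:NStoW}\\
0\le\tfrac12-\NS(t)&\le2\big(\tfrac14-W_K\big)+e^{-tK}.\label{eq:WtoNS}
\end{align}

Finally, a \emph{tree decomposition} of $G$ is a tree whose nodes $a$ carry bags $X_a\subseteq V$. Each edge of $G$ lies in some bag, and the bags containing any given vertex form a nonempty subtree. Its width is the largest bag size minus one. The \emph{treewidth} of $G$ is the least possible width. The \emph{pathwidth} is the least possible width when the tree is a path.

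\subsection{Submodular Minimisation}
Consider the finitely many distinct hyperplanes
\[
\{\theta: f(S)-\theta(S)=f(T)-\theta(T)\},\qquad S\ne T.
\]
Call $\theta$ a \emph{switching point} if it has more than one minimiser and lies on exactly one of these hyperplanes. All other points with several minimisers lie in finitely many affine subspaces of codimension two.

\begin{lemma}\label{lem:switch}
A switching point has exactly two minimisers, and they are nested, $S^-\subset S^+$. The \emph{block} $B=S^+\setminus S^-$ is connected in $G$.
\end{lemma}
\begin{proof}
If $S$ and $T$ are minimisers, so is $S\cap T$, by submodularity. If they are not nested, the pairs $(S,S\cap T)$ and $(T,S\cap T)$ give two different hyperplanes through $\theta$. A chain of three minimisers does the same. This proves the first claim.

Suppose $B$ splits into nonempty sets $B_1,B_2$ with no edge between them. No clique meets both, so $f(S^-\cup B_1)+f(S^-\cup B_2)=f(S^-)+f(S^+)$. Then $S^-\cup B_1$ is a third minimiser, which is impossible.
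\end{proof}

Let $\varphi$ be the density of $\gamma$. On the switching points, let $\mu$ be the measure with density $|B|^{-1/2}\varphi$ with respect to $(n-1)$-dimensional area.

\begin{lemma}\label{lem:ibp}
Let $i,j\in V$, and let $\psi$ be a bounded Borel function that does not depend on $\theta_i$. Then
\[
\E[\theta_i\,x_j^*\,\psi]=\int\psi\,\one\{i,j\in B\}\,d\mu .
\]
\end{lemma}
\begin{proof}
On almost every line parallel to the $i$th axis, $x_j^*$ is a step function. It jumps by $+1$ exactly at the switching points with $i,j\in B$. Gaussian integration by parts along the line gives the sum of $\psi\varphi$ over these points. Now integrate over the other coordinates. The projection onto them from a hyperplane with normal $\one_B$, $i\in B$, has Jacobian $|B|^{-1/2}$.
\end{proof}

Taking $\psi=1$ and using $\Var x_j^*\le1/4$, we find for every $A\subseteq V$ that
\begin{equation}\label{eq:basic}
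\int\one\{j\in B\}\,|B\cap A|\,d\mu=\E[\theta(A)x_j^*]\le\tfrac12|A|^{1/2},
\qquad\text{and so}\qquad\int|B|\,d\mu\le\frac n2 .
\end{equation}

Up to a null set, $\{x_j^*=1\}$ is a finite union of polyhedra. Its Gaussian surface area is the integral of $\varphi$ over its boundary, namely $\Gamma_j=\int\one\{j\in B\}|B|^{1/2}d\mu$. The average of these areas is
\begin{equation}\label{eq:Gamma}
\Gamma=\frac1n\int|B|^{3/2}\,d\mu .
\end{equation}

\begin{lemma}[\cite{Led,KOS}]\label{lem:area}
For $K\ge1$ we have $R_K\le\frac32\,\Gamma K^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\theta,\tilde\theta$ be jointly Gaussian standard vectors with coordinatewise correlation $\rho\in[0,1]$. Ledoux's inequality \cite{Led}, in the form used in \cite{KOS}, states that a set of Gaussian surface area $\Gamma_j$ contains exactly one of $\theta,\tilde\theta$ with probability at most $\sqrt{\pi(1-\rho)}\,\Gamma_j$. For $\{x_j^*=1\}$ this probability equals $2\sum_\alpha(1-\rho^{|\alpha|})u_{j,\alpha}^2$. Take $\rho=1-1/K$, and note that $\sqrt\pi/(2-2/e)<3/2$.
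\end{proof}

\section{Generic Convergence for Chaos Expansions}
By Lemma \ref{lem:area}, it is enough to bound the integral in \eqref{eq:Gamma}. We first study how a block can extend across one small separator. We then add these estimates over a tree decomposition.

\subsection{A Single Separator}
For disjoint sets $A,A'\subseteq V$, define
\[
\Delta(A,A')=\sum_{j\in A}\E d_j^2,\qquad d_j=\E[x_j^*\mid\theta_{A\cup A'}]-\E[x_j^*\mid\theta_A].
\]
If $A$ has few neighbours, then $\theta_A$ determines a short list of candidates for $B\cap A$. We use this list to build a test function for Lemma \ref{lem:ibp}.

\begin{lemma}\label{lem:separator}
Let $A,A'$ be disjoint, and suppose that $A$ has at most $r$ neighbours outside $A$. Then
\[
\int|B\cap A|^{1/2}\,|B\cap A'|\,d\mu\le\big(3^r\,|A'|\,\Delta(A,A')\big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\partial A$ be the set of these neighbours. Every clique that meets $A$ lies in $A\cup\partial A$. Hence $f(S)$ is the sum of a function $f_A(S\cap A,S\cap\partial A)$ and a function of $S\setminus A$.

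For $\theta_A$ outside a Lebesgue null set, and for each $P\subseteq\partial A$, the function $U\mapsto f_A(U,P)-\theta(U)$ has a unique minimiser $U_P\subseteq A$. Lemma \ref{lem:ibp} with $i=j\in A'$ shows that the exceptional set is also $\mu$-null on $\{B\cap A'\ne\emptyset\}$. Off the exceptional set we have
\[
B\cap A=U_Q\setminus U_P,\qquad P=S^-\cap\partial A\subseteq Q=S^+\cap\partial A .
\]

Let $\mathcal D$ be the family of nonempty sets $U_Q\setminus U_P$ with $P\subseteq Q\subseteq\partial A$. It depends only on $\theta_A$ and has at most $3^r$ members. For $j\in A$ put
\[
\psi_j=\max\{|D|^{-1/2}: j\in D\in\mathcal D\},
\]
with $\psi_j=0$ if there is no such $D$. Then $\sum_j\psi_j^2\le3^r$ and $\sum_{j\in B\cap A}\psi_j\ge|B\cap A|^{1/2}$. By Lemma \ref{lem:ibp}, the integral in the statement is at most
\[
\sum_{j\in A}\sum_{i\in A'}\int\psi_j\one\{i,j\in B\}\,d\mu
=\sum_{j\in A}\E[\theta(A')\psi_jx_j^*]
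=\sum_{j\in A}\E[\theta(A')\psi_jd_j].
\]
The last equality holds because $\theta(A')$ is centred and independent of $\theta_A$. Since $\E[\theta(A')^2\sum_j\psi_j^2]\le3^r|A'|$, Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Overall Convergence Rate}
Along a tree decomposition the $d_j$ are martingale increments. All the separators therefore share the same total variance, which is at most $n/4$.

\begin{lemma}\label{lem:decomposition}
Suppose that $G$ has a rooted tree decomposition with bags of size at most $r$, in which each node has at most two children. Suppose that each path from the root to a leaf contains at most $d$ nodes with two children. Then
\[
\Gamma\le\tfrac32\,3^{r/2}\sqrt{d+1}.
\]
\end{lemma}
\begin{proof}
For a node $a$, let $Y_a$ be the set of vertices whose highest bag is $X_a$. Let $V_a$ be the union of the sets $Y_{a'}$ over the subtree rooted at $a$, and put $U_a=V_a\setminus Y_a$. We list the following ordered pairs $(A,A')$:
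\begin{itemize}
\item $(U_a,Y_a)$, for every node $a$;
\item $(V_{a_1},V_{a_2})$ and $(V_{a_2},V_{a_1})$, for every node $a$ with two children $a_1,a_2$.
\end{itemize}
Let $a'$ be a child of $a$. An outside neighbour of $V_{a'}$ occurs in a bag of the subtree at $a'$ and in a bag outside that subtree, so it lies in $X_a$. Thus Lemma \ref{lem:separator} applies to every listed pair.

Each vertex belongs to $A'$ for at most $d+1$ pairs. For a fixed $j$, the inclusions $A\subseteq A\cup A'$ with $j\in A$ are the successive steps of one increasing chain of sets. The corresponding variables $d_j$ are therefore orthogonal increments of a martingale for $x_j^*$. Summing over the pairs gives
\begin{equation}\label{eq:budget}
\sum|A'|\le(d+1)n,\qquad\sum\Delta(A,A')\le\sum_j\Var x_j^*\le n/4 .
\end{equation}

For $y,z\ge0$ we have
\[
(y+z)^{3/2}-y^{3/2}-z^{3/2}\le y^{1/2}z+z^{1/2}y,\qquad
(z+y)^{3/2}-z^{3/2}\le\tfrac32\big(z^{1/2}y+y^{3/2}\big).
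\]
Build $B$ from the leaves of the decomposition upwards. Use the first inequality when two children are joined. Use the second when $Y_a$ is added, with $y=|B\cap Y_a|\le r$. The result is
\[
|B|^{3/2}\le\tfrac32\sum_{(A,A')}|B\cap A|^{1/2}|B\cap A'|+\tfrac32\sqrt r\,|B| .
\]
Integrate, and apply Lemma \ref{lem:separator}, Cauchy--Schwarz, \eqref{eq:budget} and \eqref{eq:basic}. We get $\Gamma\le\frac34\big(3^{r/2}\sqrt{d+1}+\sqrt r\big)$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be a submodular function on a graph $G$ with $n\ge2$ vertices, let $\theta$ be standard Gaussian, and let $K\ge1$.
\begin{enumerate}
\item If $G$ has pathwidth at most $w$, then $R_K\le4\cdot3^{w/2}K^{-1/2}$.
\item If $G$ has treewidth at most $w$, then
\[
R_K\le C\min\big\{6^w\sqrt{\log n},\ (w+1)\log n\big\}\,K^{-1/2}.
\]
\item For every $G$ we have $R_K\le n^{1/4}K^{-1/2}$.
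\end{enumerate}
\end{theorem}
\begin{proof}
In each case we bound $\Gamma$ and apply Lemma \ref{lem:area}. For the first part, use Lemma \ref{lem:decomposition} with $r=w+1$ and $d=0$.

For the second, we use Bodlaender's theorem \cite{Bod}: a graph of treewidth at most $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth at most $C\log n$. Lemma \ref{lem:decomposition} with $r=3w+3$ gives the first term of the minimum.

For the other term, note that $B$ is connected, so the bags meeting it form a subtree. If $a$ is the top node of that subtree, then $B\subseteq V_a$ and $B$ meets $Y_a$. By \eqref{eq:basic},
\[
n\Gamma\le\sum_a\sum_{j\in Y_a}|V_a|^{1/2}\int\one\{j\in B\}|B\cap V_a|\,d\mu
\le\frac r2\sum_a|V_a|\le Crn\log n .
\]

For the third part, \eqref{eq:basic} gives $\int|B|^2d\mu\le n^{3/2}/2$ and $\int|B|\,d\mu\le n/2$. Cauchy--Schwarz then gives $\Gamma\le n^{1/4}/2$.
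\end{proof}

There are $m\le(n+1)^K$ Hermite polynomials of degree at most $K$. For fixed treewidth, error $\varepsilon$ is thus reached with $m=\exp(O(\varepsilon^{-2}\log^2n))$. Since $\Var(x_v^*H_\alpha)\le1$, estimating the coefficients from $\lceil m/\varepsilon\rceil$ sampled minimisers adds at most $\varepsilon$ to the expected error.

\section{A special class -- hierarchical networks}
We now turn to lower bounds. Our strategy is as follows:
\begin{enumerate}
\item Build a network on a tree of very large degree, so that almost every vertex is a leaf.
\item Arrange that each leaf's value is a Boolean function of threshold decisions taken at its ancestors. The large degree makes these decisions nearly independent.
\item Make both the Boolean function and the decisions sensitive to noise.
\end{enumerate}
For now we allow $c_{uv}=\infty$, which imposes the constraint $x_u\le x_v$. Infinite capacities are removed in Lemma \ref{lem:amplify}. The \emph{payoff} of a set is the negative of \eqref{eq:cut}.

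\subsection{Network Formulation}
Take a complete $N$-ary tree, with leaves at height $0$ and root at height $h_*$. In both constructions, dynamic programming assigns to a vertex $v$ of height $h$ a quantity
\begin{equation}\label{eq:cascade}
F_v=\theta_v+b_h+\sum_{u\text{ child of }v}M_u .
\end{equation}
The \emph{message} $M_u$ is a function of the parameters in the subtree of $u$, and is the same function for all $u$ of a given height. We write
\[
\sigma_h^2=\Var F_v\ge1,\qquad Z_v=\frac{F_v-\E F_v}{\sigma_h},\qquad Z_v'=Z_v(\theta'),\qquad\rho_h=\E Z_vZ_v' .
\]
By \eqref{eq:resample}, $0\le\rho_h\le1-t$. Let $(\xi_h,\xi_h')$, $1\le h\le h_*$, be independent Gaussian pairs with standard marginals and correlations $\rho_h$. We use $\xi$ for a standard Gaussian variable.

\begin{definition}
A random variable $M$ is \emph{regular} if $\Var M\ge1/2$ and $\E(M-\E M)^4\le1000(\Var M)^2<\infty$.
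\end{definition}

The next lemma is a quantitative central limit theorem. It is proved in Appendix \ref{app:clt}.

\begin{lemma}\label{lem:clt}
Let $N$ exceed an absolute constant, and let $\tau\ge2$.
\begin{enumerate}
\item Suppose that $v$ has height $h\ge1$ and that the messages of its children are regular. Then $\E Z_v^4\le4$, and $(Z_v,Z_v')$ can be coupled with $(\xi_h,\xi_h')$ at $L^2$ distance at most $CN^{-1/18}$.
\item Under the same hypothesis, or if $h=0$, the variable $\sigma_hg(Z_v)$ is regular for $g(z)=\max(z,-\tau)$ and for $g(z)=\min(\max(z,-\tau),\tau)$.
\item Suppose that all messages are regular, and let $v_h$ be the ancestor at height $h$ of a given leaf. There is a coupling with the independent Gaussian pairs such that the following holds with probability at least $1-Ch_*N^{-1/27}$. For every $h\ge1$, the variables $Z_{v_h}$ and $\xi_h$ lie on the same side of $\tau$ and on the same side of $-\tau$, and so do $Z'_{v_h}$ and $\xi_h'$.
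\end{enumerate}
\end{lemma}

\subsection{Chaos on trees}
Let $\tau$ be a large integer, and put $h_*=\lceil e^{\tau^2}\rceil$, $N=\lceil e^{\tau^3}\rceil$ and $b=0$. Join each vertex of height $h$ to its parent with capacity $\tau\sigma_h$ in both directions. This is a recursive definition, as $\sigma_h$ depends only on lower edges.

\begin{lemma}\label{lem:tree}
For this network, $|\NS(t)-1/2|\le2e^{-\tau^2t/4}+o(1)$ as $\tau\to\infty$, uniformly in $t$.
\end{lemma}
\begin{proof}
Let $F_v$ be the best payoff of the subtree of $v$ with $x_v=1$, minus the best payoff with $x_v=0$. A child $u$ attached with capacity $c$ contributes
\[
M_u=\max(F_u,-c)-\max(F_u-c,0)=\min(\max(F_u,-c),c).
\]
So \eqref{eq:cascade} holds, and each $F_v$ is odd in $\theta$ and hence centred. By induction on the height, Lemma \ref{lem:clt} shows that all messages are regular.

Below the root, $x_v^*$ equals $1$ if $Z_v>\tau$, equals $0$ if $Z_v<-\tau$, and otherwise copies the parent of $v$. Ties have probability zero.

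Let $\eta=\Pp(|\xi|>\tau)$. Let $I$ be the least $h\in\{1,\dots,h_*-1\}$ with $|\xi_h|>\tau$, and define $I'$ likewise from the $\xi_h'$. Both exist with probability $1-o(1)$, since $h_*\eta\to\infty$. Also $\eta\to0$ and $h_*N^{-1/27}\to0$. By Lemma \ref{lem:clt}, the values of a given leaf at $\theta$ and $\theta'$ are therefore $\one\{\xi_I>0\}$ and $\one\{\xi'_{I'}>0\}$, with probability $1-o(1)$.

Negating the pair at a single height preserves the joint law and all absolute values. Hence, given $I\ne I'$, the two indicators differ with probability exactly $1/2$.

It remains to bound $\Pp(I=I')$. If $|\xi_h|$ and $|\xi_h'|$ both exceed $\tau$, then one of $|\xi_h\pm\xi_h'|$ exceeds $2\tau$. Each of $\xi_h\pm\xi'_h$ has variance at most $4-2t$. Since $e^{y^2/2}\Pp(|\xi|>y)$ decreases for $y\ge0$, this event has probability at most
\[
2\,\Pp\big(|\xi|>\tau(1-t/2)^{-1/2}\big)\le2\eta e^{-\tau^2t/4}.
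\]
Therefore $\Pp(I=I')\le\sum_{h\ge1}(1-\eta)^{h-1}\,2\eta e^{-\tau^2t/4}=2e^{-\tau^2t/4}$. Finally, the leaves make up at least a fraction $1-1/N$ of the vertices.
\end{proof}

\subsection{Chaos at treewidth two}
In the tree, a decision that reaches the leaves must be rare, and rarity alone gains only a logarithm in sensitivity. A second edge at each vertex lets higher decisions bypass a range of heights. That range can then be used to magnify the noise.

Fix $\tau\ge3$ and put $p=\Pp(\xi>-\tau)$. For a large integer $k$, let
\[
J=\lceil p^{-k}\log2\rceil,\qquad N=\lceil e^{k^2}\rceil,\qquad h_*=Jk-1 .
\]
For $s=1,\dots,J$, \emph{stage} $s$ consists of the heights $(s-1)k,\dots,sk-1$. The \emph{gate} of a vertex in stage $s<J$ is its ancestor at height $sk$. Vertices of stage $J$ have no gate, and we read their gate value as $0$. The only nonzero capacities are infinite ones, which impose
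\begin{equation}\label{eq:constraints}
x_v\ge x_{\mathrm{gate}(v)},\qquad x_v\le x_{\mathrm{parent}(v)}\ \text{ if the parent is in the same stage.}
\end{equation}
The higher neighbours of a vertex are its parent and its gate, and these are equal or adjacent. Deleting vertices in order of height therefore always deletes a vertex whose neighbours form a clique of size at most two. So the graph has treewidth at most two.

We define $F_v$ by \eqref{eq:cascade}, with
\[
M_u=\begin{cases}(F_u)_+&\text{if $u$ is not at the top of its stage,}\\ L_u-(F_u)_+&\text{if $u$ is at the top of its stage.}\end{cases}
\]
Here $L_u=F_u$ if $u$ is at the bottom of its stage. Otherwise $L_u=\theta_u+b_h+\sum_{u'}L_{u'}$, where $h$ is the height of $u$ and $u'$ runs over its children. Working upwards, we choose $b_h$ so that $\E F_v=\tau\sigma_h$. Thus $F_v>0$ exactly when $Z_v>-\tau$.

These quantities have the following meaning, as one checks by induction on the height. When the gate of $v$ is $0$, the number $F_v$ is the best payoff of its subtree with $x_v=1$ minus the best payoff with $x_v=0$. The number $L_v$ is the gain from switching $v$ and all its descendants in the same stage from $0$ to $1$, with the lower stages optimised in both cases.

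Indeed, a child $u$ in the same stage as $v$ is forced to $0$ when $x_v=0$, and is free to gain $(F_u)_+$ when $x_v=1$. A child $u$ in the stage below has $v$ as its gate. Its subtree gains $L_u$ when $x_v=1$ and $(F_u)_+$ when $x_v=0$.

Now read the minimiser from the root downwards. A vertex has value $1$ exactly when its gate does, or when $F$ is positive at the vertex and at all its ancestors in the same stage. For a leaf $v_0$ with ancestors $v_h$, we conclude that almost surely
\begin{equation}\label{eq:tribes}
x_{v_0}^*=1\iff\text{some stage has }Z_{v_h}>-\tau\text{ at all of its $k$ heights.}
\end{equation}

Within a stage, each height multiplies a small value of $1-\rho_h$ by at least $p^{-(1-3/\tau^2)}$. For large $\tau$, a whole stage therefore magnifies the noise by a power of $J$ close to $1$. This leads to the following estimate, proved in Appendix \ref{app:stages}.

\begin{lemma}\label{lem:stages}
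Fix $\tau\ge3$ and let $t=p^{k(1-4/\tau^2)}$. For this network, $\NS(t)\to1/2$ as $k\to\infty$.
\end{lemma}

\subsection{Lower bounds for other basis sets}
A large degree does not by itself rule out a sparse expansion, or a different basis such as the piecewise constant one of \cite{MP22}. We treat both possibilities. For subspaces $\mathcal L_v\subseteq L^2_\gamma$, define the \emph{error} to be
\[
\frac1n\sum_v\operatorname{dist}(x_v^*,\mathcal L_v)^2 .
\]
A \emph{numbering} of a network is a bijection that assigns one of the coordinates $\theta_1,\dots,\theta_n$ to each vertex.

\begin{definition}\label{def:resist}
A sequence of networks on $n$ vertices \emph{resists $m$ basis functions}, where $m=m(n)$, if the following statements hold, with $o(1)$ uniform over all choices.
\begin{enumerate}
\item If each $\mathcal L_v$ is spanned by at most $m$ of the $H_\alpha$, the error is at least $1/4-o(1)$. The choice may depend on $v$ and on the network.
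\item For every subspace $\mathcal L\subseteq L^2_\gamma(\R^n)$ of dimension at most $m$, there is a numbering for which $\mathcal L_v=\mathcal L$ has error at least $1/4-o(1)$.
\end{enumerate}
\end{definition}

The order of quantifiers in the second statement is necessary, since the functions $x_v^*$ themselves span a space of dimension at most $n$.

\begin{lemma}\label{lem:amplify}
For each large $n$, take a network with at most $n^{1/8}$ vertices and capacities in $[0,\infty]$. From it one can build a network with exactly $n$ vertices and finite capacities, with the following property. If $K=K(n)\ge1$ is an integer and $W_K\to1/4$ for the old networks, then $W_K\to1/4$ for the new ones, and they resist $n^{K/10}$ basis functions.

The construction preserves $b=0$ and symmetry of $c$. It can be carried out so as to preserve treewidth at most two, or so as to turn a tree into a forest of maximum degree at most three.
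\end{lemma}

The proof is in Appendix \ref{app:amplify}. We can now state the lower bounds.

\begin{theorem}\label{thm:forest}
For all large $n$ there is a network on $n$ vertices, with $b=0$ and finite symmetric capacities, whose graph is a forest of maximum degree at most three, such that as $n\to\infty$:
\begin{enumerate}
\item $R_K\to1/4$ whenever $K=o(\log\log n)$;
\item $\NS(t)\to1/2$ whenever $t\log\log n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the largest $\tau$ for which the tree of Lemma \ref{lem:tree} has at most $n^{1/8}$ vertices. It has between $N^{h_*}$ and $2N^{h_*}$ vertices, so $\tau^2\sim\log\log n$. Let $K$ be an integer with $2\le K=o(\log\log n)$. Lemma \ref{lem:tree} with $t=1/K$, together with \eqref{eq:NStoW}, gives $W_K\to1/4$. Apply Lemma \ref{lem:amplify}.

The first claim follows because $W_K\le R_K\le 1/4$ and $R_K$ decreases in $K$. For the second, choose $K=o(\log\log n)$ with $tK\to\infty$ and use \eqref{eq:WtoNS}.
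\end{proof}

In the language of the Ising model, the expected site overlap of the two ground states is $1-2\NS(t)$. The theorem says that it tends to zero.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1)$ and let $K=(\log n)^{1-\delta}$. For all large $n$ there is a network on $n$ vertices, with finite capacities and treewidth at most two, such that as $n\to\infty$:
\begin{enumerate}
\item $R_K\to1/4$;
\item $\NS(1/K)\to1/2$;
\item the networks resist $\exp((\log n)^{2-\delta})$ basis functions, in the sense of Definition \ref{def:resist}.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\tau\ge3$ with $4/\tau^2<\delta/2$. Take the largest $k$ for which the network of Lemma \ref{lem:stages} has at most $n^{1/8}$ vertices. The logarithm of its size is asymptotic to $Jk^3$, so $\log\log n\sim k\log(1/p)$. The value of $t$ in that lemma thus satisfies
\[
1/t=(\log n)^{1-4/\tau^2+o(1)}\ge K':=\lfloor(\log n)^{1-\delta/2}\rfloor
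\]
for large $n$. By \eqref{eq:NStoW}, $W_{K'}\to1/4$. Apply Lemma \ref{lem:amplify}.

The first claim follows from $R_K\ge W_{K'}$. The second follows from \eqref{eq:WtoNS}, as $K'/K\to\infty$. The third holds because $n^{K'/10}\ge\exp((\log n)^{2-\delta})$ for large $n$.
\end{proof}

On these networks the average variance of $x_v^*$ tends to $1/4$, while the average variance computed from the exact coefficients of degree at most $K$ tends to $0$. Combining our upper and lower bounds gives two classifications.

\begin{corollary}
Fix $w\ge2$ and $\varepsilon\in(0,1/4)$, and consider all networks on $\{1,\dots,n\}$ of treewidth at most $w$. The least degree $K$ for which they all have $R_K\le\varepsilon$ is $(\log n)^{1+o(1)}$. The least dimension of a subspace of $L^2_\gamma$ that has error at most $\varepsilon$ on all of them is $\exp((\log n)^{2+o(1)})$.
\end{corollary}
\begin{proof}
Use Theorem \ref{thm:upper} for the upper bounds, and Theorem \ref{thm:lower} with arbitrarily small $\delta$ for the lower bounds.
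\end{proof}

\begin{corollary}\label{cor:minor}
Let $\mathcal G$ be a class of graphs closed under taking minors. Let $R_K(\mathcal G)$ be the supremum of $R_K$ over networks whose graph is in $\mathcal G$. If some forest is not in $\mathcal G$, then $R_K(\mathcal G)=O(K^{-1/2})$. Otherwise $R_K(\mathcal G)=1/4$ for every $K$.
\end{corollary}
\begin{proof}
Robertson and Seymour \cite{RS} proved that the graphs excluding a given forest as a minor have bounded pathwidth. In the first case we may therefore use Lemmas \ref{lem:area} and \ref{lem:decomposition} with $d=0$. In the second case use Theorem \ref{thm:forest}.
\end{proof}

\section{Conclusion}
We studied the size of chaos expansions for minimum cuts with an independent standard Gaussian perturbation at each vertex. At fixed accuracy, a constant degree suffices for bounded pathwidth. For any fixed treewidth $w\ge2$, the worst case needs degree $(\log n)^{1+o(1)}$ and a quasi-polynomial number of basis functions. The obstruction is disorder chaos, which occurs without frustration and already on weighted forests.

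Some gaps remain. For general graphs, and general submodular functions, we have only placed the worst-case degree between $(\log n)^{1-o(1)}$ and $O(\sqrt n)$. We expect it to be polylogarithmic, but have no proof. For forests it lies between orders $\log\log n$ and $\log n$. Our constructions do not decide whether complete chaos occurs on lattices with uniform couplings.

\begin{thebibliography}{99}
\bibitem{AR} M. Alava and H. Rieger. Chaos in the random field Ising model. \emph{Phys. Rev. E} 58:4284, 1998.
\bibitem{BL} M. Ben-Or and N. Linial. Collective coin flipping. In S. Micali, editor, \emph{Randomness and Computation}, 1989.
\bibitem{BKS} I. Benjamini, G. Kalai and O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} 90:5--43, 1999.
\bibitem{Bod} H. L. Bodlaender. NC-algorithms for graphs with small treewidth. In \emph{Proc. WG 1988}, LNCS 344, 1989.
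\bibitem{C15} S. Chatterjee. Absence of replica symmetry breaking in the random field Ising model. \emph{Comm. Math. Phys.} 337, 2015.
\bibitem{C23} S. Chatterjee. Spin glass phase at zero temperature in the Edwards--Anderson model. arXiv:2301.04112.
\bibitem{CKKL} M. Cheraghchi, A. Klivans, P. Kothari and H. K. Lee. Submodular functions are noise stable. arXiv:1106.0518.
\bibitem{CFGS} S. Cr\'epey, G. Fort, E. Gobet and U. Stazhynski. Uncertainty quantification for stochastic approximation limits using chaos expansion. \emph{SIAM/ASA J. Uncertain. Quantif.} 8, 2020.
\bibitem{IM} Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35:1399, 1975.
\bibitem{KOS} A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. In \emph{Proc. FOCS}, 2008.
\bibitem{KRZ} F. Krzakala, F. Ricci-Tersenghi and L. Zdeborov\'a. Elusive spin glass phase in the random field Ising model. arXiv:0911.1551.
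\bibitem{Led} M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. \emph{Bull. Sci. Math.} 118:485--510, 1994.
\bibitem{LW} B. Li and C. Wang. Macroscopic response diagnoses the noise sensitivity of terminal outcomes. arXiv:2609.17982.
\bibitem{MP21} C. McMeel and P. Parpas. Uncertainty quantification for the gradient and accelerated gradient descent methods on strongly convex functions. arXiv:2111.02836.
\bibitem{MP22} C. McMeel and P. Parpas. Uncertainty quantification for subgradient descent, with applications to relaxations of discrete problems. arXiv:2207.02078.
\bibitem{OS} R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.} 37, 2007.
\bibitem{RS} N. Robertson and P. D. Seymour. Graph minors. I. Excluding a forest. \emph{J. Combin. Theory Ser. B} 35:39--61, 1983.
\bibitem{SS} M. Schwartz and A. Soffer. Exact inequality for random systems: application to random fields. \emph{Phys. Rev. Lett.} 55:2499, 1985.
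\bibitem{VY} N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. arXiv:1904.03248.
\bibitem{YPRSS} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein and S. Schoenholz. A mean field theory of batch normalization. In \emph{Proc. ICLR}, 2019.
\end{thebibliography}

\appendix
\section{Hierarchical Network Proofs}
\subsection{Proof for Lemma \ref{lem:clt}}\label{app:clt}
\begin{proof}
\emph{Part 1.} We have $\sigma_h^2=1+N\Var M\ge N/2$, where $M$ is the message of a child. Fourth cumulants add over independent summands, so $\E Z_v^4-3\le1000/N\le1$.

The pair $(Z_v,Z_v')$ is a sum of $N+1$ independent centred vectors in $\R^2$. By regularity, their third absolute moments sum to at most $CN^{-1/2}$. Let $\phi$ be a $1$-Lipschitz function on $\R^2$. Convolving it with a Gaussian of width $a$ changes it by at most $2a$ and bounds its third derivatives by $Ca^{-2}$. Replace the summands one at a time by Gaussian vectors of the same covariance, as in Lindeberg's method. Taylor's theorem gives
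\[
|\E\phi(Z_v,Z_v')-\E\phi(\xi_h,\xi_h')|\le C(a+a^{-2}N^{-1/2}).
\]
This does not require the covariance to be nondegenerate.

With $a=N^{-1/6}$, Kantorovich duality gives a coupling at $L^1$ distance at most $CN^{-1/6}$. Both pairs have bounded fourth moments. The inequality $\|X\|_2\le\|X\|_1^{1/3}\|X\|_4^{2/3}$ then gives the claim.

\emph{Part 2.} For either function, $\Var g(\xi)\ge(\E\,\xi g(\xi))^2=(\E g'(\xi))^2>0.9$. As $g$ is $1$-Lipschitz, part 1 gives $\Var g(Z_v)\ge1/2$ for large $N$. At height $0$ the variable $Z_v$ is exactly Gaussian. If $\tilde Z$ is an independent copy of $Z_v$, then
\begin{equation}\label{eq:fourth}
\E\big(g(Z_v)-\E g(Z_v)\big)^4\le\E(Z_v-\tilde Z)^4=2\E Z_v^4+6\le14 .
\end{equation}
Since $\sigma_h\ge1$, regularity follows.

\emph{Part 3.} From $(Z_{v_h},Z'_{v_h})$ remove the centred summand of the child $v_{h-1}$. This changes each coordinate by at most $N^{-1/2}$ in $L^2$. The remaining pairs depend on disjoint sets of coordinates of $(\theta,\theta')$, so they are independent for $h=1,\dots,h_*$.

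Couple each remaining pair with $(\xi_h,\xi_h')$, using independent extra randomness. By part 1 and the triangle inequality, we can do this so that each $(Z_{v_h},Z'_{v_h})$ is within $CN^{-1/18}$ of $(\xi_h,\xi_h')$ in $L^2$.

If $\tau$ or $-\tau$ separates $Z_{v_h}$ from $\xi_h$, then for any $a>0$ either $|Z_{v_h}-\xi_h|>a$ or $\xi_h$ is within $a$ of $\pm\tau$. This has probability at most $CN^{-1/9}a^{-2}+2a$. Take $a=N^{-1/27}$, and sum over the heights and the two copies.
\end{proof}

\subsection{Proof for Lemma \ref{lem:stages}}\label{app:stages}
Let $g(z)=\max(z,-\tau)$ and $\nu=\Var g(\xi)$. Note that $(F_v)_+=\sigma_h(g(Z_v)+\tau)$. We first compute the gain at a single height. Let $\kappa(\rho)$ be the correlation of $g(\xi)$ and $g(\xi')$, where $(\xi,\xi')$ is a standard Gaussian pair of correlation $\rho$.

\begin{lemma}\label{lem:gain}
We have $\nu<1$. Moreover, with $\beta=p^{-(1-3/\tau^2)}>1$, there are $\beta'>\beta$ and $c\in(0,1)$, depending only on $\tau$, such that
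\[
1-\kappa(\rho)\ge\beta'\min(1-\rho,c)\qquad\text{for }0\le\rho\le1 .
\]
\end{lemma}
\begin{proof}
Write $g(\xi)=\xi+Y$ with $Y=(-\tau-\xi)_+$, and let $\eta=1-p$. Integration by parts gives $\E\,\xi Y=-\eta$. Since $\Pp(Y>y)\le\eta e^{-\tau y}$ for $y\ge0$, we have $\E Y^2\le2\eta/\tau^2$. By Bernoulli's inequality,
\[
\nu\le1-(2-2/\tau^2)\eta\le p^{2-2/\tau^2}<1 .
\]
The Hermite expansion of $g$ gives $\kappa(\rho)=\sum_{i\ge1}a_i\rho^i$ with $a_i\ge0$, $\sum a_i=1$ and
\[
\sum_i i\,a_i=\frac{\E g'(\xi)^2}{\nu}=\frac p\nu\ge p^{-(1-2/\tau^2)}>\beta .
\]
So $(1-\kappa(\rho))/(1-\rho)\to p/\nu$ as $\rho\uparrow1$. Choose $\beta'\in(\beta,p/\nu)$, and then choose $c$ so that the claim holds for $1-\rho\le c$. It extends to smaller $\rho$ because $\kappa$ is increasing.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stages}]
Throughout, $\tau$ is fixed and $k$ is large.

\emph{Step 1: all messages are regular.} We use induction on the height. Messages of the form $(F_u)_+$ are covered by part 2 of Lemma \ref{lem:clt}.

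Let $u$ be at the top of a stage, let $\sigma$ be the standard deviation of $F$ at the bottom of that stage, and let $\lambda^2=\Var L_u$. Up to a constant, $L_u$ is a sum of independent variables: some coordinates of $\theta$, and $N^{k-1}$ copies of the bottom $F$. Hence $\lambda^2\ge N^{k-1}\sigma^2$. Each summand has fourth cumulant at most its squared variance, so $\E(L_u-\E L_u)^4\le4\lambda^4$.

Within the stage, part 1 of Lemma \ref{lem:clt} gives
\[
\sigma_{h+1}^2=1+N\sigma_h^2\Var g(Z_v)\le N\sigma_h^2\,\frac{1+\nu}2 ,
\]
where $v$ has height $h$. Thus $1\le\Var F_u\le\lambda^2\big(\frac{1+\nu}2\big)^{k-1}\le\lambda^2/4$. It follows that $M_u=L_u-(F_u)_+$ has standard deviation at least $\lambda/2\ge1$. By \eqref{eq:fourth},
\[
\|M_u-\E M_u\|_4\le\sqrt2\,\lambda+14^{1/4}\lambda/2\le2.4\lambda .
\]
Since $4.8^4<1000$, the message is regular.

\emph{Step 2: each stage magnifies the noise.} Let $h\ge1$ and $h+1$ lie in the same stage, and let $M$ be a message from height $h$. By Lemma \ref{lem:clt},
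\[
\rho_{h+1}=\frac{1-t+N\operatorname{Cov}(M(\theta),M(\theta'))}{1+N\Var M}=\kappa(\rho_h)+O(N^{-1/18}).
\]
We have $1-\rho_h\ge t$ and $N^{-1/18}=o(t)$. Lemma \ref{lem:gain} therefore yields
\[
1-\rho_{h+1}\ge\beta\min(1-\rho_h,c).
\]
So at height $h=(s-1)k+i$ of a stage $s\ge2$ we have $1-\rho_h\ge\min(\beta^it,c)$. Now $\beta^it\ge1$ as soon as $i\ge k-k/(\tau^2-3)$. Each such stage therefore has at least $\lfloor k/\tau^2\rfloor$ heights with $\rho_h\le1-c$.

At those heights $\Pp(\xi_h>-\tau,\ \xi_h'>-\tau)\le(1-c')p$, for some $c'>0$ that depends only on $\tau$. This is because the probability is continuous in $\rho_h$ and less than $p$ on $[0,1-c]$. At every other height it is at most $p$.

Let $q_s$ be the probability that both $\xi_h$ and $\xi_h'$ exceed $-\tau$ throughout stage $s$. We have shown that, uniformly in $s\ge2$,
\[
q_s\le p^k(1-c')^{\lfloor k/\tau^2\rfloor}=o(p^k).
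\]

\emph{Step 3: the leaves decorrelate.} Let $x,x'$ be the values of a given leaf at $\theta,\theta'$. Since $h_*N^{-1/27}\to0$, part 3 of Lemma \ref{lem:clt} lets us replace the variables in \eqref{eq:tribes} by the independent Gaussian pairs. The first stage then satisfies its condition with probability at most $p^{k-1}\to0$, and can be ignored. As $Jp^k\to\log2$,
\begin{align*}
\Pp(x=0)&=(1-p^k)^{J-1}+o(1)\to\tfrac12,\\
\Pp(x=x'=0)&=\prod_{s=2}^J(1-2p^k+q_s)+o(1)\to\tfrac14 .
\end{align*}
Hence $\Pp(x\ne x')\to1/2$. The leaves make up at least a fraction $1-1/N$ of the vertices, so $\NS(t)\to1/2$.
\end{proof}

\section{Basis Size Proofs}
\subsection{Proof for Lemma \ref{lem:amplify}}\label{app:amplify}
\begin{proof}
\emph{Construction.} Let $\ell=\lfloor n^{1/8}\rfloor$. Replace each vertex $v$ by a path of $\ell$ copies, joined by infinite capacities in both directions. Give each copy the weight $b_v/\sqrt\ell$. Attach each old edge to one copy of each of its ends, and multiply its capacities by $\sqrt\ell$.

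All copies of $v$ must take the same value. The objective is then $\sqrt\ell$ times the old objective at the standard Gaussian vector $\bar\theta$, where $\bar\theta_v$ is $\ell^{-1/2}$ times the sum of the parameters of the copies of $v$.

This network has at most $n^{1/4}$ vertices. Take as many disjoint replicas of it as fit, and add fewer than $n^{1/4}$ isolated vertices with $b_v=0$ to reach exactly $n$.

If every old edge is attached to the first copies of its ends, we have only added pendant paths, so treewidth at most two is preserved. If the old graph is a tree, we may instead attach the edges at $v$ to distinct copies, as $v$ has degree less than $\ell$. This gives a forest of maximum degree at most three.

\emph{Coefficients.} The addition formula for orthonormal Hermite polynomials reads
\[
H_d\Big(\frac{z_1+\dots+z_\ell}{\sqrt\ell}\Big)=\sum_{d_1+\dots+d_\ell=d}\Big(\frac{d!}{d_1!\cdots d_\ell!\,\ell^d}\Big)^{1/2}H_{d_1}(z_1)\cdots H_{d_\ell}(z_\ell).
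\]
The squared coefficients are the probabilities of the occupation numbers when $d$ balls are thrown into $\ell$ boxes. For $d\ge1$ each is at most $1/\ell$, as one sees by conditioning on the first $d-1$ balls. Different old multi-indices give disjoint sets of new ones.

For a new vertex $v$, let $y_v$ be the part of $x_v^*-1/2$ that comes from old indices with $\|\alpha\|_0>K$. Put $y_v=0$ at the added isolated vertices, and write $x_v^*-1/2=y_v+z_v$. Then:
\begin{itemize}
\item $y_v$ and $z_v$ use disjoint sets of Hermite polynomials;
\item every term of $y_v$ involves more than $K$ variables and has squared coefficient at most $\ell^{-K}$;
\item the average of $\|y_v\|^2$ tends to $1/4$, and so the average of $\|z_v\|^2$ tends to $0$.
\end{itemize}
In particular $W_K\to1/4$ for the new networks.

Let $m=n^{K/10}$. The span of any $m$ Hermite polynomials is at squared distance at least $\|y_v\|^2-m\ell^{-K}$ from $x_v^*$. Since $m\ell^{-K}\to0$, the first statement of Definition \ref{def:resist} holds.

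\emph{Arbitrary subspaces.} Let $\dim\mathcal L\le m$, and let $\Pi$ be the orthogonal projection onto the span of $\mathcal L$ and the constants. Let $\omega,\omega'$ be independent uniform numberings, and write $y_v^\omega$ for $y_v$ under $\omega$.

The function $y_v$ depends on at most $n^{1/4}$ variables. So $y_v^\omega$ and $y_v^{\omega'}$ are orthogonal unless two independent uniform subsets of $\{1,\dots,n\}$, of a given size at most $n^{1/4}$, share $K$ elements. By a union bound, this has probability at most $(n^{1/4})^K(n^{-3/4})^K=n^{-K/2}$.

The operator $\Sigma=\E_\omega[y_v^\omega\otimes y_v^\omega]$ thus has squared Hilbert--Schmidt norm $\E\langle y_v^\omega,y_v^{\omega'}\rangle^2\le n^{-K/2}$. Therefore
\[
\E_\omega\|\Pi y_v^\omega\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{m+1}\;n^{-K/4}\to0 .
\]
Under the numbering $\omega$,
\[
\operatorname{dist}(x_v^*,\mathcal L)^2\ge\tfrac14-\|\Pi(x_v^*-\tfrac12)\|^2\ge\tfrac14-2\|\Pi y_v^\omega\|^2-2\|z_v\|^2 .
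\]
Averaging over $v$ and $\omega$ shows that some numbering has error at least $1/4-o(1)$.

\emph{Finite capacities.} Replace every infinite capacity by a number $\Lambda$. If $\Lambda>\sum_v|b_v+\theta_v|$, a set that violates a constraint has a larger objective than the empty set, so the minimiser is unchanged. Choose $\Lambda$ so that this holds with probability at least $1-1/n$. Each $x_v^*$ then moves by at most $n^{-1/2}$ in $L^2_\gamma$. This changes $W_K$ and all the errors above by $o(1)$, uniformly over the choices made.
\end{proof}

\end{document}
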